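# Identification for Inverse Gaussian Channels with a Diffusing Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic identification capacity of the inverse Gaussian (IG) timing channel when the transmitter itself moves at random. The $n$ molecules are individually tagged, their release times obey a peak constraint, and error probabilities are averaged over the motion. In the scale $2^{(n\log n)R}$, a transmitter at rest has capacity $1/2$. We show that Brownian motion of the transmitter, of any fixed positive strength and observed by neither terminal, *raises* the capacity to exactly $3/4$. For fractional Brownian motion with Hurst exponent $H\in(0,1)$, the capacity is $\max\{3/(4H+2),\,3/2-2H\}$, with a change of regime at $H=1/4$. If the receiver is given the trajectory, the capacity is $1/(2H)$.

## I. Introduction

A receiver in Shannon's theory [1] has to reproduce the message. A receiver in the identification theory of Ahlswede and Dueck [2] holds one candidate message and has to accept or reject it. With deterministic encoders and continuous inputs, this weaker task typically permits $2^{(n\log n)R}$ messages at codeword length $n$ [3].

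The best rate $R$ is now known for many memoryless channels. For finite output alphabets, Colomer, Deppe, Boche and Winter placed it between one quarter and one half of the Minkowski dimension of the set of output laws [4]. Building on galaxy codes [5], they proved that the Gaussian channel has capacity $1/2$ [6]; see also [7]. They then showed that rate $1/2$ is achievable whenever the output laws contain a nontrivial continuous curve [8].

The IG channel describes molecules that carry information in their release times and reach an absorbing receiver by drift and diffusion [9]. Salariseddigh and Deppe [10] introduced the identification problem for this channel, with tagged molecules, and bounded its capacity between $1/4$ and $3/2$. The exact value is $1/2$, by [8] and an elementary converse (Corollary 1 below).

The transmitter in [10] stays at a fixed point. A small device suspended in a fluid does not, and diffusing transmitters are an established model in molecular communication [11], [12]. We therefore ask: *how does the identification capacity change when the transmitter diffuses and nobody knows where it is?*

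The capacity increases. The informal reason is that the input of a timing channel selects the instant at which the trajectory is sampled. Suppose the transmitter moves by about $r^H$ in time $r$. About $nr$ molecules leave during that time, so the receiver can estimate the trajectory down to the scale where $r^H\approx(nr)^{-1/2}$, that is, $r=n^{-1/(2H+1)}$. At this scale the trajectory has slope about $r^{H-1}$, and this slope magnifies small changes in the release times. For Brownian motion the magnification is $n^{1/4}$, which adds $1/4$ to the rate. For $H<1/4$, correlations between molecules released about $1/n$ apart are more informative still, although the trajectory cannot be estimated at that scale.

We prove matching bounds for every $H\in(0,1)$, with errors averaged over the motion. To our knowledge, identification with a moving transmitter has not been analyzed before. The closest phenomenon is the dependence on dimension in [4], which concerns a known memoryless channel. Here the channel has memory, and its roughness comes from a random function that neither terminal knows. The model also differs from fading [13], where the input does not choose which state is sampled.

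Several of our tools are borrowed. Nested spheres, with one test per layer, come from [5], [6], [8]. The scale $n^{-1/(2H+1)}$ and the use of quadratic statistics are familiar from inference for noisy fractional Brownian motion [14]. The converse uses Gaussian interpolation [15], a finite-range decomposition in the spirit of [16], and Dudley's random separation argument [17].

### A. Notations

We write $\log$ and $\ln$ for binary and natural logarithms. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$, and $d_{\rm TV}$ is total variation distance. For a function $G$ and a vector $\mathbf c$, we put $G(\mathbf c)=(G(c_t))_t$. The constant $C$ may change from line to line. It may depend on fixed parameters, but never on $n$ or on the codewords.

### B. Organization

Section II defines the channel. Section III states and proves the capacity theorem, and Section IV discusses its scope. The lemmas are proved in the appendices.

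## II. Problem Setup, Model, and Preliminaries

### A. Motion of the Transmitter

Fix $d,\kappa,T>0$ and $H\in(0,1)$. At time $x\in[0,T]$, the distance from the transmitter to the receiver is $d+W(x)$. Here $W$ is a fractional Brownian motion, that is, a continuous centered Gaussian process with

$$
W(0)=0,\qquad \mathbb E\big(W(x)-W(x')\big)^2=\kappa^2|x-x'|^{2H}. \tag{1}
$$

Brownian motion is the case $H=1/2$. Smaller exponents are used to model motion in cytoplasm [18]. Let

$$
p_0=\Pr\{d+W(x)>0\text{ for all }x\in[0,T]\}
$$

be the probability that the transmitter does not touch the receiver. We have $p_0>0$, since a centered Gaussian measure on $C[0,T]$ gives positive mass to every ball around zero.

### B. Observation Model

Molecules move with drift $v>0$ and variance parameter $\sigma^2>0$. The time needed to cover a distance $D>0$ has the IG density

$$
f(z;D)=\frac{D}{\sigma\sqrt{2\pi z^3}}\exp\Big(-\frac{(D-vz)^2}{2\sigma^2z}\Big),\qquad z>0, \tag{2}
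$$

with mean $D/v$ and variance $D\sigma^2/v^3$. We set $f(z;D)=0$ for $z\le0$.

The input is a vector $\mathbf c\in[0,T]^n$ of release times, chosen without knowledge of $W$. As in [10], tags allow the receiver to match each arrival to its index. It observes

$$
Y_t=c_t+Z_t,\qquad t=1,\dots,n,
$$

where, given $W$, the delays are independent and $Z_t$ has density $f(\,\cdot\,;d+W(c_t))$.

This law applies whenever the transmitter has not touched the receiver by the time of the last release. Otherwise the output may follow any prescribed conditional law given $\mathbf c$ and $W$. Our results hold for every such contact rule.

We denote this channel by $\mathfrak I_H$. The *tracked* channel $\mathfrak I_H^{\rm tr}$ has the same input and has output $(\mathbf Y,W)$.

### C. Identification Coding

**Definition 1 (Identification Code).** An $(n,M_n,e_1,e_2)$-code consists of codewords $\mathbf c_1,\dots,\mathbf c_{M_n}\in[0,T]^n$ and measurable sets of outputs $\mathbb D_1,\dots,\mathbb D_{M_n}$ such that, for all $i$ and all $j\ne i$,

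$$
P_{e,1}(i)=\Pr(\mathbb D_i^c\mid\mathbf c_i)\le e_1,\qquad
P_{e,2}(i,j)=\Pr(\mathbb D_j\mid\mathbf c_i)\le e_2 .
$$

The probabilities are taken over both the motion and the delays.

**Definition 2 (Identification Capacity).** The rate of a code is $R_n=\log M_n/(n\log n)$. We call $R$ achievable if all $e_1,e_2\in(0,1)$ admit a sequence of $(n,M_n,e_1,e_2)$-codes with $\liminf R_n\ge R$. The capacity $\mathbb C_{\rm I}$ is the supremum of these $R$.

## III. Identification Capacity with a Diffusing Transmitter

### A. Main Results

Put

$$
R_H=\max\Big\{\frac3{4H+2},\ \frac32-2H\Big\}=
\begin{cases}\dfrac32-2H,&0<H<\frac14,\\[2mm] \dfrac3{4H+2},&\frac14\le H<1.\end{cases}
$$

**Theorem 1.** *For all fixed $d,\kappa,T,v,\sigma>0$ and $H\in(0,1)$, the channels of Section II satisfy*

$$
\mathbb C_{\rm I}(\mathfrak I_H)=R_H,\qquad \mathbb C_{\rm I}(\mathfrak I_H^{\rm tr})=\frac1{2H}.
$$

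*In particular, a Brownian transmitter has capacity $3/4$ without tracking and $1$ with tracking.*

*Proof.* Proposition 1 gives the lower bounds. An achievable rate must be attained for all error bounds, including those with $e_1+e_2<p_0$. Proposition 2 therefore gives the upper bounds. ∎

**Proposition 1 (Achievability).** *Every rate below $R_H$ is achievable on $\mathfrak I_H$, and every rate below $1/(2H)$ is achievable on $\mathfrak I_H^{\rm tr}$.*

**Proposition 2 (Converse).** *Let $e_1+e_2<p_0$. Every sequence of $(n,M_n,e_1,e_2)$-codes satisfies $\limsup R_n\le R_H$ on $\mathfrak I_H$, and $\limsup R_n\le1/(2H)$ on $\mathfrak I_H^{\rm tr}$.*

These are proved in Subsections III-B and III-C. The following corollary shows that the gain is due to the roughness of the trajectory.

**Corollary 1.**

1. *Theorem 1 remains true if the law of $W$ on $C[0,T]$ is replaced by an equivalent law. Thus the capacity without tracking is also $3/4$ for Brownian motion with constant drift (a transmitter carried by the flow) and for an Ornstein–Uhlenbeck process started at zero (a tethered transmitter).*
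2. *If $W$ is any continuous process with $p_0>0$ and $\mathbb E(W(x)-W(x'))^2\le C|x-x'|^2$, then the capacity is at most $1/2$, even with tracking. For $W\equiv0$ it equals $1/2$.*

*Proof.* Each error probability is the expectation of a conditional error probability $e(W)\in[0,1]$. For equivalent laws $P,P'$ and any $B>0$,

$$
\mathbb E_{P'}e\le B\,\mathbb E_Pe+P'(dP'/dP>B).
$$

The same holds with $P$ and $P'$ exchanged, so the two laws have the same achievable rates. The examples follow from Girsanov's theorem.

The converse for the tracked channel below uses only continuity, $p_0>0$ and an upper bound on the mean-square increments. It applies with $H=1$ and gives the bound $1/2$. For $W\equiv0$, the channel is memoryless and its output laws form a nontrivial continuous curve, so the result of [8] quoted in Section I gives equality. ∎

### B. Achievability (Lower Bound)

We treat both channels together. Let $R=R_H$ without tracking and $R=1/(2H)$ with tracking. Fix $\varepsilon>0$, sufficiently small in terms of $H$, and let $n$ be large. Put

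$$
q=2^{\lfloor\varepsilon\log n\rfloor},\qquad L=\Big\lfloor\frac R\varepsilon-\frac8H\Big\rfloor .
$$

The code has layers $l=19,\dots,L$, whose number does not depend on $n$. Layer $l$ has the *data scale* $s_l=q^{1-l}$, which satisfies

$$
q^{8/H}n^{-R}\le s_l\le q^{-18}. \tag{3}
$$

It also has a *reference scale* $r_l$. With tracking, let $r_l=q^3s_l$. Without tracking, let

$$
r_l=\max\{q^3s_l,\ r_*\},\qquad
r_0=\begin{cases}n^{-1},&H<1/4,\\ n^{-1/(2H+1)},&H\ge1/4,\end{cases}
$$

where $r_*$ is the power of $1/q$ in $[r_0,qr_0)$. In both cases $r_l$ is an integer multiple of $s_l$, and $r_l\le q^{-15}$ for small $\varepsilon$.

**Codebook Construction.** Without tracking, some molecules serve as pilots. For each layer $l$, every codeword releases $\lceil nr_l\rceil$ pilots at each multiple of $r_l$ in $[0,3/q]$. The tags and release times of the pilots do not depend on the message. Since $nr_l\ge1$, there are $O(n/q)$ pilots in total. With tracking there are none.

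The remaining $n'=n-o(n)$ molecules carry the message. From now on in this subsection, $\mathbf c$ denotes their release times. Fix offsets $o_1,\dots,o_{n'}$ that run cyclically through the $q^{17}$ multiples of $q^{-18}$ in $[1/q,2/q)$. Consider the words

$$
c_t=o_t+\sum_{l=19}^La_{t,l}\,q^{-l},\qquad a_{t,l}\in\{0,2,\dots,q-2\}. \tag{4}
$$

Their entries lie in $[1/q,2/q)$. Let $\mathbf u^l(\mathbf c)\in[0,s_l)^{n'}$ be the vector of remainders of the $c_t$ modulo $s_l$.

**Lemma 1 (Layered Codebook).** *For large $n$, there is a set of $M_n$ words of the form (4), with*

$$
\log M_n\ge(L-18)\,n'\big((1-\varepsilon)\log q-2\big)-C\log n,
$$

*that has the following properties.*

- *(a) For $1\le j\le L$, each interval $[kq^{-j},(k+1)q^{-j})$, $k\in\mathbb Z$, contains at most $q^2\max\{nq^{-j},1\}$ entries of any word.*
- *(b) For each $l$, all words have the same value of $\|\mathbf u^l(\mathbf c)\|$.*
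- *(c) For each $l$, the digit vectors $(a_{t,l})_t$ of two words either coincide or differ in at least $\varepsilon n'$ positions.*

*Proof.* See Appendix A. ∎

Suppose that the digits of two codewords $\mathbf c,\mathbf c'$ first differ in layer $l$, and let $\mathbf u,\mathbf u'$ be their remainders modulo $s_l$. Then $\mathbf c-\mathbf c'=\mathbf u-\mathbf u'$. Because the digits are even, property (c) gives $|c_t-c_t'|\ge s_l/q$ in at least $\varepsilon n'$ positions. Property (b) now yields

$$
\langle\mathbf u,\mathbf c-\mathbf c'\rangle=\tfrac12\|\mathbf u-\mathbf u'\|^2\ge\frac{\varepsilon n's_l^2}{2q^2}. \tag{5}
$$

**Rate Analysis.** By Lemma 1, $\liminf R_n\ge(1-\varepsilon)\,\varepsilon(L-18)$. This bound tends to $R$ as $\varepsilon\downarrow0$.

**Encoding.** The transmitter releases the pilots and the word assigned to the message. All release times lie in $[0,3/q]\subset[0,T]$.

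**Decoding.** We define a statistic $S_l(\mathbf c)$ for each candidate $\mathbf c$ and each layer $l$. Write $s=s_l$, $r=r_l$ and $\mathbf u=\mathbf u^l(\mathbf c)$.

Without tracking, let $\widehat W_j$ be the average of $v(Y-jr)-d$ over the arrival times $Y$ of the layer-$l$ pilots released at $jr$. With tracking, let $\widehat W_j=W(jr)$. Form the second differences

$$
\widehat\Gamma_k=\widehat W_{k-1}-2\widehat W_{k+2}+\widehat W_{k+5}.
$$

For $z\in[0,1]$, define

$$
h(z)=\tfrac12\big[(1+z)^{2H}-2(2-z)^{2H}+(5-z)^{2H}\big].
$$

This function is smooth, and

$$
h'(z)=H\big[(1+z)^{2H-1}+2(2-z)^{2H-1}-(5-z)^{2H-1}\big]>0 .
$$

The inequality holds because $5-z=(1+z)+2(2-z)$ and $x^{2H-2}$ is strictly decreasing. For each message molecule put

$$
k_t=\lfloor c_t/r\rfloor,\qquad z_t=\frac{c_t}r-k_t,\qquad w_t=\frac{u_t}{s\,h'(z_t)},\qquad V_t=v(Y_t-c_t)-d .
$$

The weights satisfy $|w_t|\le C$. The statistic and its threshold are

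$$
S_l(\mathbf c)=\sum_{t=1}^{n'}w_t\Big[(V_t-\widehat W_{k_t})\,\widehat\Gamma_{k_t}-\kappa^2r^{2H}\big(h(0)-h(z_t)\big)\Big],
\qquad \delta_l=\frac{n\,s\,r^{2H-1}}{q^3}.
$$

The decoder accepts $\mathbf c$ if $S_l(\mathbf c)\le\delta_l$ for every layer $l$.

For the analysis, let $\mathcal E_n$ be the event that $|W|\le d/2$ on $[0,3/q]$. By continuity, $\Pr(\mathcal E_n)\to1$. Define an *auxiliary output* that equals the true output on $\mathcal E_n$. Outside $\mathcal E_n$, it assigns the value $x+(d+W(x))/v$ to a molecule released at time $x$. Using the auxiliary output changes each error probability by at most $\Pr(\mathcal E_n^c)$.

**Lemma 2 (Moments of the Decoding Statistic).** *Let the codeword $\mathbf c'$ be sent, and let the codeword $\mathbf c$ have the same digits as $\mathbf c'$ in all layers before $l$. For large $n$, the auxiliary output satisfies*

$$
\operatorname{Var}S_l(\mathbf c)\le C\delta_l^2/q .
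$$

*Moreover, $\mathbb ES_l(\mathbf c)=0$ if $\mathbf c=\mathbf c'$, and $\mathbb ES_l(\mathbf c)\ge2\delta_l$ if their digits differ in layer $l$.*

*Proof.* See Appendix B. ∎

**Type I Error.** If the candidate was sent, all its statistics have mean zero. Chebyshev's inequality and a union bound over the layers give $P_{e,1}\le\Pr(\mathcal E_n^c)+CL/q$.

**Type II Error.** If another codeword was sent, consider the first layer in which the two differ. Acceptance requires $S_l$ to fall at least $\delta_l$ below its mean. Hence $P_{e,2}\le\Pr(\mathcal E_n^c)+C/q$.

Both bounds tend to zero uniformly over the messages. This proves Proposition 1. ∎

### C. Upper Bound (Converse Proof)

For the channel without tracking, we condition on the slow part of the motion and average over the fast part. A codeword then determines a mean vector and a covariance matrix for the sampled trajectory. We show that these control the output law, and that every large codebook contains two words for which both are close.

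Since $e_1+e_2<p_0$, we can choose $0<d_-<d_+$ such that

$$
\mathcal A=\{d_-\le d+W\le d_+\text{ on }[0,T]\}\quad\text{satisfies}\quad\Pr(\mathcal A)>e_1+e_2. \tag{6}
$$

Choose a smooth function $\bar D:\mathbb R\to[d_-/2,2d_+]$ whose derivative has compact support, with $\bar D(w)=d+w$ whenever $d+w\in[d_-,d_+]$. Put $g(z;w)=f(z;\bar D(w))$. The *regularized channel* uses independent delays with densities $g(\,\cdot\,;W(c_t))$ for every trajectory. It agrees with the true channel on $\mathcal A$.

For $\mathbf c,\mathbf m\in\mathbb R^n$ and a positive semidefinite matrix $K$, let $Q_{\mathbf c,\mathbf m,K}$ be the law with density

$$
\mathbf y\mapsto\mathbb E\prod_{t=1}^ng(y_t-c_t;\xi_t),\qquad\boldsymbol\xi\sim\mathcal N(\mathbf m,K).
$$

**Lemma 3 (Comparison of Output Laws).** *With a constant independent of $n$,*

$$
d_{\rm TV}(Q_{\mathbf c,\mathbf m,K},Q_{\mathbf c',\mathbf m',K'})^2\le C\big(\|\mathbf c-\mathbf c'\|^2+\|\mathbf m-\mathbf m'\|^2+\|K-K'\|_F^2\big).
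$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Slow and Fast Motion).** *For every $\rho\in(0,1]$, one can realize $W$ as $W(x)=G(x)+F(x)-F(0)$, where $G$ and $F$ are independent, continuous, centered Gaussian processes and $F$ is stationary. The covariance function $\psi$ of $F$ is even, continuous, and smooth on $(0,\infty)$. With $C$ independent of $\rho$,*

$$
\mathbb E\big(G(x)-G(x')\big)^2\le C\rho^{2H-2}|x-x'|^2,\qquad\psi(0)\le C\rho^{2H},
$$

$$
|\psi'(\theta)|\le C\theta^{2H-1}\mathbf 1\{\theta<\rho\}\qquad(\theta>0).
$$

*Proof.* See Appendix D. ∎

Take $\rho=n^{-1/(2H+1)}$. Given $G$, the regularized output for $\mathbf c$ has the law $Q_{\mathbf c}^G=Q_{\mathbf c,G(\mathbf c),K(\mathbf c)}$, where

$$
K(\mathbf c)_{tt'}=\psi(c_t-c_{t'})-\psi(c_t)-\psi(c_{t'})+\psi(0).
$$

The next lemma makes no assumption about how the release times are spread. They may cluster at many scales.

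**Lemma 5 (Close Pairs in Large Codebooks).** *Fix $b\in(0,1/4)$ and let $\Delta=n^{-R_H-b}$. For large $n$, every set of at least $n^{(R_H+2b)n}$ points of $[0,T]^n$ contains distinct $\mathbf c,\mathbf c'$ with*

$$
\|\mathbf c-\mathbf c'\|_\infty\le\Delta,\qquad\|K(\mathbf c)-K(\mathbf c')\|_F^2\le Cn^{-2b}\ln^2n .
$$

*Proof.* See Appendix E. ∎

**The channel without tracking.** Suppose that $R_n\ge R_H+2b$ for some $b\in(0,1/4)$ and infinitely many $n$, and restrict attention to these $n$. The codewords are distinct because $e_1+e_2<1$. Choose $\mathbf c,\mathbf c'$ by Lemma 5. Since $n\le n\rho^{2H-2}=n^{3/(2H+1)}\le n^{2R_H}$, Lemmas 3 and 4 give

$$
\mathbb E\,d_{\rm TV}(Q^G_{\mathbf c},Q^G_{\mathbf c'})^2\le C\big(n\Delta^2+n\rho^{2H-2}\Delta^2+n^{-2b}\ln^2n\big)\le Cn^{-2b}\ln^2n . \tag{7}
$$

To return to the true channel, we use the fact that $G$ almost determines $\mathcal A$. Fix $\eta>0$. Lipschitz functions of finitely many values of $W$ are dense in $L^1(\sigma(W))$. Hence there are times $x_1,\dots,x_m$ and a Lipschitz function $\chi:\mathbb R^m\to[0,1]$, all independent of $n$, with

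$$
\mathbb E\big|\mathbf 1_{\mathcal A}-\chi(W(x_1),\dots,W(x_m))\big|\le\eta .
$$

Put $\chi_n=\chi(G(x_1),\dots,G(x_m))$. As $\mathbb E(W(x)-G(x))^2\le4\psi(0)\to0$, we have $\mathbb E|\mathbf 1_{\mathcal A}-\chi_n|\le\eta+o(1)$.

Let $\mathbb D$ be the decoding region of $\mathbf c$, and let $Q^W_{\mathbf c}=Q_{\mathbf c,W(\mathbf c),0}$ be the regularized output law given $W$. Replacing $\mathbf 1_{\mathcal A}$ by $\chi_n$, conditioning on $G$, and using (7), we obtain

$$
\begin{aligned}
e_1+e_2&\ge\mathbb E\Big[\mathbf 1_{\mathcal A}\big(Q^W_{\mathbf c}(\mathbb D^c)+Q^W_{\mathbf c'}(\mathbb D)\big)\Big]\\
&\ge\mathbb E\Big[\chi_n\big(Q^G_{\mathbf c}(\mathbb D^c)+Q^G_{\mathbf c'}(\mathbb D)\big)\Big]-2\eta-o(1)\\
&\ge\mathbb E\chi_n-\mathbb E\,d_{\rm TV}(Q^G_{\mathbf c},Q^G_{\mathbf c'})-2\eta-o(1)\\
&\ge\Pr(\mathcal A)-3\eta-o(1).
\end{aligned}
$$

For small $\eta$, this contradicts (6). Thus $\limsup R_n\le R_H$.

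**The tracked channel.** Suppose that $R_n\ge1/(2H)+2b$ infinitely often, with $b>0$, and let $\Delta=n^{-1/(2H)-b}$. For large such $n$ we have $M_n>(T/\Delta+1)^n$. Two codewords therefore satisfy $\|\mathbf c-\mathbf c'\|_\infty\le\Delta$. By Lemma 3 and (1),

$$
\mathbb E\,d_{\rm TV}(Q^W_{\mathbf c},Q^W_{\mathbf c'})^2\le C\big(n\Delta^2+n\Delta^{2H}\big)\to0 .
$$

Conditioning on $W$ gives

$$
e_1+e_2\ge\mathbb E\big[\mathbf 1_{\mathcal A}\big(1-d_{\rm TV}(Q^W_{\mathbf c},Q^W_{\mathbf c'})\big)\big]=\Pr(\mathcal A)-o(1),
$$

again contradicting (6). This proves Proposition 2. ∎

## IV. Conclusions, Discussions and Research Outlook

Unobserved fractional Brownian motion of the transmitter strictly increases the identification capacity of the IG channel. The capacity depends only on $H$, and it takes every value in $(1/2,3/2)$ as $H$ varies. This does not conflict with data processing. The disturbance $W(c_t)$ depends on the release time, so it cannot be generated from the output of the channel with a transmitter at rest.

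Three limitations suggest further questions.

- **Order of Limits.** We fix $\kappa>0$ and let $n\to\infty$. Real trajectories are smooth at very short times, and Corollary 1 shows that mean-square Lipschitz motion gives no asymptotic gain. The transition when $\kappa$ or a smoothing time decreases with $n$ is not determined here.
- **Error Criterion.** For each pair of messages, the error probability is averaged over the trajectory. One could instead require a single likely set of trajectories on which all pairs are reliable. We do not determine the capacity under that requirement.
- **Large Errors.** The converse covers $e_1+e_2<p_0$, which suffices for the capacity. Larger error bounds would require assumptions on the contact rule.

## Appendix A. Proof of Lemma 1; Layered Codebook

Choose all digits independently and uniformly. For small $\varepsilon$, each offset is used at most $2nq^{-17}$ times. If $j\le18$, an interval in (a) therefore contains at most $2q\cdot nq^{-j}$ entries.

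If $j>18$, the number of entries is a sum of independent indicators with mean

$$
\mu\le2nq^{-17}(2/q)^{j-18}\le2^Lq\cdot nq^{-j}.
$$

For $x=q^2\max\{nq^{-j},1\}$ and large $n$, the Chernoff bound shows that this number exceeds $x$ with probability at most $(e\mu/x)^x\le2^{-q^2}$. At most $Lq^L$ intervals are relevant. Hence at least half of the $(q/2)^{n'(L-18)}$ words satisfy (a).

A digit vector has at most $2^{n'}q^{\varepsilon n'}$ vectors, including itself, at Hamming distance less than $\varepsilon n'$. Greedy coloring with this many colors ensures that distinct vectors of one color differ in at least $\varepsilon n'$ positions. Also, $\|\mathbf u^l\|^2$ is a multiple of $q^{-2L}$ in $[0,n]$, so it has at most $nq^{2L}+1$ possible values.

Classify the words satisfying (a) by their color and their value of $\|\mathbf u^l\|$ in every layer. Each class satisfies (b) and (c), and the largest has size at least

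$$
\frac12\left(\frac{(q/2)^{n'}}{2^{n'}q^{\varepsilon n'}(nq^{2L}+1)}\right)^{L-18}.
$$

Taking logarithms proves the lemma. ∎

## Appendix B. Proof of Lemma 2; Moments of the Decoding Statistic

Write $s=s_l$ and $r=r_l$. By hypothesis, $|c_t-c_t'|<s$, and both times lie in $[k_tr,(k_t+1)r)$. Put $z_t'=c_t'/r-k_t$. The auxiliary output satisfies

$$
V_t=W(c_t')+v(c_t'-c_t)+N_t,\qquad\widehat W_j=W(jr)+\zeta_j .
$$

Given $W$, all the $N_t$ and $\zeta_j$ are independent and centered. By (2), their conditional variances are at most $C$ and $C\tau^2$, respectively. Here $\tau^2=1/(nr)$ without tracking and $\tau=0$ with tracking.

Write $\widehat\Gamma_k=\Gamma_k+\tilde\zeta_k$, where

$$
\Gamma_k=W((k-1)r)-2W((k+2)r)+W((k+5)r),\qquad\tilde\zeta_k=\zeta_{k-1}-2\zeta_{k+2}+\zeta_{k+5}.
$$

Note that $\tilde\zeta_k$ does not involve $\zeta_k$.

**Mean.** If $\sum_i\alpha_i=\sum_j\beta_j=0$, then (1) gives

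$$
\operatorname{Cov}\Big(\sum_i\alpha_iW(x_i),\sum_j\beta_jW(y_j)\Big)=-\frac{\kappa^2}2\sum_{i,j}\alpha_i\beta_j|x_i-y_j|^{2H}. \tag{8}
$$

The noise terms contribute nothing to the mean, and $\mathbb E\Gamma_k=0$. Thus (8) yields

$$
\mathbb E\big[(V_t-\widehat W_{k_t})\widehat\Gamma_{k_t}\big]=\kappa^2r^{2H}\big(h(0)-h(z_t')\big),
$$

and consequently

$$
\mathbb ES_l(\mathbf c)=\kappa^2r^{2H}\sum_tw_t\big(h(z_t)-h(z_t')\big).
$$

This is zero when $\mathbf c=\mathbf c'$. If the digits differ in layer $l$, then Taylor's formula, (5) and $s/r\le q^{-3}$ give

$$
\mathbb ES_l(\mathbf c)\ge\kappa^2r^{2H}\Big(\frac{\langle\mathbf u,\mathbf c-\mathbf c'\rangle}{sr}-\frac{Cns^2}{r^2}\Big)
\ge\kappa^2sr^{2H-1}\Big(\frac{\varepsilon n'}{2q^2}-\frac{Cn}{q^3}\Big)\ge2\delta_l
$$

for large $n$.

**Variance.** Let $n_k=\#\{t:k_t=k\}$. With sums over $\{t:k_t=k\}$, put

$$
A_k=\sum w_t\big(W(c_t')-W(kr)\big),\qquad b_k=v\sum w_t(c_t'-c_t),\qquad E_k=\sum w_t(N_t-\zeta_k).
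$$

Up to an additive constant,

$$
S_l(\mathbf c)=\sum_k(A_k+b_k)\Gamma_k+\sum_kU_k,\qquad U_k=E_k(\Gamma_k+\tilde\zeta_k)+(A_k+b_k)\tilde\zeta_k .
$$

We have $\mathbb EA_k^2+b_k^2\le Cn_k^2r^{2H}$. By (8), the covariances below involve fourth and third differences of $|x|^{2H}$, respectively. Hence

$$
\begin{aligned}
|\operatorname{Cov}(\Gamma_k,\Gamma_j)|&\le Cr^{2H}(1+|k-j|)^{2H-4},\\
|\operatorname{Cov}(A_k,\Gamma_j)|&\le Cn_kr^{2H}(1+|k-j|)^{2H-3}.
\end{aligned}
$$

By the Gaussian fourth-moment formula, the first sum in $S_l(\mathbf c)$ has variance

$$
\begin{aligned}
&\sum_{k,j}\Big[\big(\operatorname{Cov}(A_k,A_j)+b_kb_j\big)\operatorname{Cov}(\Gamma_k,\Gamma_j)+\operatorname{Cov}(A_k,\Gamma_j)\operatorname{Cov}(A_j,\Gamma_k)\Big]\\
&\qquad\le Cr^{4H}\sum_{k,j}\frac{n_kn_j}{(1+|k-j|)^2}\le Cr^{4H}\sum_kn_k^2 .
\end{aligned}
$$

Given $W$, the variables $E_k$ and $\tilde\zeta_k$ are independent and centered, with variances at most $C(n_k+n_k^2\tau^2)$ and $C\tau^2$. So $U_k$ is conditionally centered, and with $\nu=r^{2H}+\tau^2$,

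$$
\mathbb EU_k^2\le C(n_k^2\nu^2+n_k\nu).
$$

Moreover, $U_k$ and $U_j$ are conditionally independent when $|k-j|>6$. Using $\sum_kn_k\le n$ and Lemma 1(a), we conclude that

$$
\operatorname{Var}S_l(\mathbf c)\le Cq^2n\big(\max\{nr,1\}\,\nu^2+\nu\big). \tag{9}
$$

**Comparison with the threshold.** With tracking, $\nu=r^{2H}$ and $r=q^3s$, so

$$
\frac{\operatorname{Var}S_l}{\delta_l^2}\le Cq^{14}\Big(\max\{r,1/n\}+\frac1{nr^{2H}}\Big)\le\frac Cq .
$$

Here we used $\max\{r,1/n\}\le q^{-15}$ and, by (3), $nr^{2H}\ge q^{16}$.

Without tracking, $nr\ge1$ and $nr\nu\ge1$. Then (9) becomes

$$
\frac{\operatorname{Var}S_l}{\delta_l^2}\le Cq^8\,\frac{\Phi(r)^2}{s^2},\qquad\Phi(r)=r^{3/2}+n^{-1}r^{1/2-2H}. \tag{10}
$$

Substitution shows that $\Phi(r_0)\le2n^{-R_H}$ in both ranges of $H$. There are two cases.

- If $r=r_*$, then $\Phi(r)\le q^{3/2}\Phi(r_0)$, while $s\ge q^8n^{-R_H}$ by (3). The right side of (10) is at most $Cq^{-5}$.
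- If $r=q^3s$, then $r_0\le r\le q^{-15}$, and the right side of (10) is at most $Cq^{14}(q^{-15}+n^{-2}r_0^{-1-4H})$. The term $n^{-2}r_0^{-1-4H}$ equals $n^{4H-1}$ for $H<1/4$ and $n^{-1/(2H+1)}$ for $H\ge1/4$. It is a negative power of $n$, so it is at most $q^{-15}$ for small $\varepsilon$.

In either case the ratio is at most $C/q$. ∎

## Appendix C. Proof of Lemma 3; Comparison of Output Laws

The function $g$ is smooth on $\mathbb R^2$ and has bounded derivatives, all of which vanish for $z\le0$. For $z>0$, put

$$
\alpha=\partial_zg/g,\qquad\beta=\partial_wg/g,\qquad\gamma=\partial_w^2g/g .
$$

By (2), these are polynomials in $1/z$ whose coefficients are bounded uniformly in $w$. Since $\bar D$ takes values in a compact subset of $(0,\infty)$, their second moments under $g(\,\cdot\,;w)$ are bounded uniformly in $w$. Their means are zero, as one sees by differentiating $\int g(y-c;w)\,dy=1$ in $c$ and $w$.

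For $\theta\in[0,1]$, interpolate linearly from $(\mathbf c,\mathbf m,K)$ to $(\mathbf c',\mathbf m',K')$. Denote the intermediate parameters by $(\mathbf c^\theta,\mathbf m^\theta,K^\theta)$, their derivatives by $(\dot{\mathbf c},\dot{\mathbf m},\dot K)$, and the output density by $p_\theta$.

For a smooth function $\Psi$ with bounded derivatives and $\boldsymbol\xi\sim\mathcal N(\mathbf m^\theta,K^\theta)$, Gaussian integration by parts gives

$$
\frac d{d\theta}\mathbb E\Psi(\boldsymbol\xi)=\sum_t\dot m_t\,\mathbb E\,\partial_t\Psi+\frac12\sum_{t,t'}\dot K_{tt'}\,\mathbb E\,\partial_t\partial_{t'}\Psi .
$$

This identity also holds for singular covariance matrices. It follows that

$$
\partial_\theta p_\theta(\mathbf y)=\mathbb E\Big[\Xi\prod_tg(y_t-c^\theta_t;\xi_t)\Big],
$$

$$
\Xi=\sum_t\Big(-\dot c_t\alpha_t+\dot m_t\beta_t+\tfrac12\dot K_{tt}\gamma_t\Big)+\sum_{t<t'}\dot K_{tt'}\beta_t\beta_{t'},
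$$

where the subscript $t$ on $\alpha,\beta,\gamma$ denotes evaluation at $(y_t-c_t^\theta,\xi_t)$.

Now draw $\mathbf y$ from the product density given $\boldsymbol\xi$. The triples $(\alpha_t,\beta_t,\gamma_t)$ are conditionally independent and centered. The summands of $\Xi$, indexed by single indices and by pairs, are therefore orthogonal. Hence

$$
\Big(\int|\partial_\theta p_\theta|\,d\mathbf y\Big)^2\le\mathbb E\,\Xi^2\le C\big(\|\dot{\mathbf c}\|^2+\|\dot{\mathbf m}\|^2+\|\dot K\|_F^2\big).
$$

Taking square roots and integrating over $\theta$ completes the proof. ∎

## Appendix D. Proof of Lemma 4; Slow and Fast Motion

Let $\varphi$ be the autocorrelation of a smooth real function with unit $L^2$ norm and support in $[-1/2,1/2]$. Then $\varphi$ is smooth, even and positive definite, and it vanishes outside $(-1,1)$. It also satisfies $\varphi(0)=1$, $0\le1-\varphi(x)\le Cx^2$ and $|\varphi'(x)|\le C|x|$. By scaling, there is a constant $c_0>0$ such that

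$$
2c_0\int_0^\infty a^{2H-1}\big(1-\varphi(x/a)\big)\,da=\kappa^2|x|^{2H}. \tag{11}
$$

The integral converges because $0<H<1$.

Let $F$ be a centered stationary Gaussian process with covariance

$$
\psi(x)=c_0\int_0^\rho a^{2H-1}\varphi(x/a)\,da .
$$

Let $G$ be an independent centered Gaussian process with covariance

$$
c_0\int_\rho^\infty a^{2H-1}\Big[\varphi\Big(\frac{x-x'}a\Big)-\varphi\Big(\frac xa\Big)-\varphi\Big(\frac{x'}a\Big)+1\Big]\,da .
$$

The bracket is the covariance of $X(x)-X(0)$ for a stationary process $X$ with covariance $\varphi(\cdot/a)$, so this kernel is positive semidefinite.

The increment variances of $F$ and $G$ are the parts of (11) over $a<\rho$ and $a>\rho$. Both processes thus have continuous versions, and $G+F-F(0)$ satisfies (1). Furthermore,

$$
\mathbb E\big(G(x)-G(x')\big)^2\le C|x-x'|^2\int_\rho^\infty a^{2H-3}\,da\le C\rho^{2H-2}|x-x'|^2,
$$

and $\psi(0)=c_0\rho^{2H}/(2H)$. Finally, $\psi$ vanishes on $[\rho,\infty)$, and for $0<\theta<\rho$,

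$$
|\psi'(\theta)|\le c_0\int_\theta^\rho a^{2H-2}|\varphi'(\theta/a)|\,da\le C\theta\int_\theta^\infty a^{2H-3}\,da\le C\theta^{2H-1}.\qquad∎
$$

## Appendix E. Proof of Lemma 5; Close Pairs in Large Codebooks

Keep exactly $M=\lceil n^{(R_H+2b)n}\rceil\le n^{2n}$ of the points. Let $\Lambda$ be the list of $2n^2$ linear forms consisting of all differences $c_t-c_{t'}$ and $n$ copies of each coordinate $c_t$. The formula for $K$ gives

$$
\|K(\mathbf c)-K(\mathbf c')\|_F^2\le6\sum_{\lambda\in\Lambda}\big(\psi(\lambda(\mathbf c))-\psi(\lambda(\mathbf c'))\big)^2. \tag{12}
$$

Put $\theta_0=n^{-1/H}$. For a pair $\mathbf c,\mathbf c'$, let $I_\lambda$ be the interval between $|\lambda(\mathbf c)|$ and $|\lambda(\mathbf c')|$, intersected with $[\theta_0,T]$.

**Three families of questions.** We classify the points by their answers to the following questions.

1. Is $c_t>j\Delta$? This is asked for every $t$ and every integer $0\le j\le T/\Delta$.
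2. Is $|\lambda(\mathbf c)|^{4H}>j\Delta n^{1-4H}$? This is asked only when $H<1/4$, for every $\lambda\in\Lambda$ and every integer $0\le j\le1/(n\Delta)$. In this range of $H$ we have $n\Delta<1$.
3. Is $|\lambda(\mathbf c)|>\theta$? This is asked for $\lceil n/\Delta\rceil$ independent random pairs $(\lambda,\theta)$. The form $\lambda$ is uniform on $\Lambda$, and $\theta$ is independent of it, with density $1/(\theta\ln(T/\theta_0))$ on $[\theta_0,T]$.

A single random question separates $\mathbf c$ from $\mathbf c'$ with probability

$$
\pi(\mathbf c,\mathbf c')=\frac1{2n^2\ln(T/\theta_0)}\sum_{\lambda\in\Lambda}\int_{I_\lambda}\frac{d\theta}\theta .
$$

If $\pi(\mathbf c,\mathbf c')\ge5\Delta\ln n$, the probability that no random question separates the pair is at most $n^{-5n}$. There are at most $n^{4n}$ pairs. We can therefore fix the third family so that it separates all such pairs.

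Each family contains $O(n/\Delta)$ questions, and each answer is determined by at most two affine inequalities in $\mathbf c$. By the standard count for hyperplane arrangements, $N\ge n$ affine inequalities in $\mathbb R^n$ have at most $\sum_{i\le n}\binom Ni\le(eN/n)^n$ truth patterns. Thus there are at most $(C/\Delta)^n$ classes, which is less than $M$ for large $n$.

Choose distinct $\mathbf c,\mathbf c'$ in one class. The first family gives $\|\mathbf c-\mathbf c'\|_\infty\le\Delta$, so every $I_\lambda$ has length at most $2\Delta$. The third family gives

$$
\sum_{\lambda\in\Lambda}\int_{I_\lambda}\frac{d\theta}\theta\le Cn^2\Delta\ln^2n . \tag{13}
$$

**A bound for each interval.** Let $J_\lambda=I_\lambda\cap(0,\rho)$. We claim that

$$
\int_{J_\lambda}\theta^{4H-1}\,d\theta\le C\Delta\,n^{2R_H-2}. \tag{14}
$$

If $H\ge1/4$, the integrand is at most $\rho^{4H-1}=n^{2R_H-2}$, which proves (14).

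If $H<1/4$, then $2R_H-2=1-4H$. On the part of $J_\lambda$ above $1/n$, the integrand is at most $n^{1-4H}$. On the part below $1/n$, the second family ensures that $\theta^{4H}$ varies by at most $\Delta n^{1-4H}$. So (14) holds in this case too.

**Conclusion.** By Lemma 4, $\psi$ varies by at most $C\theta_0^{2H}=Cn^{-2}$ on $[0,\theta_0]$. The same lemma and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\big(\psi(\lambda(\mathbf c))-\psi(\lambda(\mathbf c'))\big)^2
&\le Cn^{-4}+C\Big(\int_{J_\lambda}\theta^{2H-1}d\theta\Big)^2\\
&\le Cn^{-4}+C\int_{I_\lambda}\frac{d\theta}\theta\int_{J_\lambda}\theta^{4H-1}d\theta .
\end{aligned}
$$

Summing over $\lambda$ and using (12)–(14), we obtain

$$
\|K(\mathbf c)-K(\mathbf c')\|_F^2\le Cn^{-2}+C\Delta^2n^{2R_H}\ln^2n\le Cn^{-2b}\ln^2n .\qquad∎
$$
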